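# A ONE-EXCHANGE PROOF OF CORRECTNESS FOR GRADIENT VERTEX PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient Vertex Pursuit (GVP), due to Tran, Xiong, Chin and Tran, factorizes a nonnegative matrix by collecting the vertices of the convex hull of its columns. Its main theorem says that the smallest entry of a certain gradient, when unique, marks a vertex not yet found. We prove this theorem by a single exchange of weight between columns. The proof needs no first-order optimality condition, no tangent inequality for convex functions, and no formula for the gradient. It asks only that the differentiable loss not increase as a reconstruction moves straight toward its target. For differentiable functions of the residual, we show that this property is also necessary.

***Index Terms*—** Nonnegative matrix factorization, convex hull, greedy pursuit, exchange argument

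## 1. INTRODUCTION

*Nonnegative Matrix Factorization* (NMF) seeks to write a nonnegative $n\times m$ matrix $Y$ as a product of two nonnegative matrices with small inner dimension $s$. The general problem is NP-hard [1], but it becomes tractable when the left factor can be found among the data [2].

**Definition 1** (Separability)**.** *The matrix $Y$ is $s$-separable if all its columns are nonnegative combinations of $s$ of them.*

Tran, Xiong, Chin and Tran [3] introduced GVP for the variant in which the combinations are convex. This paper gives a simpler proof of their main result [3, Theorem 7], under weaker hypotheses.

### 1.1. Notation

Column $j$ of a matrix $A$ is $A_j$, and $e_1,\dots,e_m$ are the unit vectors of $\mathbb{R}^m$. A *probability vector* has nonnegative entries with sum one. The set $\Omega_\Gamma$ consists of the probability vectors in $\mathbb{R}^m$ supported on the index set $\Gamma$.

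### 1.2. Problem statement

We make one assumption on the data and one on the loss.

**Assumption 2** (Data)**.** *There is a set $\mathcal S$ of $s$ indices such that each column of $Y$ equals $Ya$ for some $a\in\Omega_{\mathcal S}$.*

**Assumption 3** (Loss)**.** *For each $y\in\mathbb{R}^n$, the function $f(y,\cdot):\mathbb{R}^n\to\mathbb{R}$ is differentiable, convex, and minimized at $y$.*

Assumption 2 is the convex hull assumption of [3]. Assumption 3 covers all the losses used there, which are in addition strongly convex, have Lipschitz gradient, and vanish exactly when the residual does.

A nonempty set $\mathcal S^t\subseteq\mathcal S$ of indices already found spans the *sub-polytope* $\mathcal C^t=\operatorname{conv}\{Y_j:j\in\mathcal S^t\}$. GVP projects the data onto $\mathcal C^t$ by computing a solution $X^t$ of

$$\min_X\ \sum_{j} f(Y_j,YX_j)\quad\text{s.t.}\quad X_j\in\Omega_{\mathcal S^t}\ \text{ for all } j. \tag{1}$$

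It then takes a column $Y_l\notin\mathcal C^t$. With

$$\varphi(x)=f(Y_l,Yx)\quad(x\in\mathbb{R}^m),\qquad u=X^t_l,\qquad g=\nabla\varphi(u),$$

it selects the index $j$ that minimizes $g_j=\partial f(Y_l,YX_l^t)/\partial x_j$. Since (1) splits over the columns, $u$ minimizes $\varphi$ on $\Omega_{\mathcal S^t}$. The task is to show that a unique minimizing index lies in $\mathcal S\setminus\mathcal S^t$.

The use of exterior points to find new vertices goes back at least to Clarkson [4] and to Dulá and Helgason [5]. The closest NMF results are those for XRAY [6], [7], each proved through two lemmas based on the KKT conditions. Gradient-based selection also underlies the Frank–Wolfe method for NMF in [8].

The shortest earlier proof that we know is the one sketched in [3, Lemmas 5 and 6]. It first uses the chain rule to see that $g_j$ is linear in $Y_j$. It then strictly separates the exterior point from the old vertices:

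$$g_l\ \le\ g^Tu+\varphi(e_l)-\varphi(u)\ <\ g^Tu\ \le\ g_j\qquad(j\in\mathcal S^t). \tag{2}$$

The three steps are the tangent inequality for convex functions, the positivity of the loss at a nonzero residual, and the first-order optimality condition for (1). This is also the standard reasoning for fully corrective Frank–Wolfe methods; compare the gap bound in [9] and the recent use of restricted optimality in [10]. Our proof uses none of the three steps in (2).

## 2. THEORETICAL FOUNDATION

Our plan is to move a little weight onto the selected column. Convexity enters only through the following observation.

**Claim 4.** *If $w\in\mathbb{R}^m$ and $z$ lies on the segment from $w$ to $e_l$, then $\varphi(z)\le\varphi(w)$.*

Indeed, $\varphi$ is convex and minimized at $e_l$, so $\varphi(z)\le\max\{\varphi(w),\varphi(e_l)\}=\varphi(w)$. No other preparation is needed.

**Theorem 5** ([3, Theorem 7])**.** *Under Assumptions 2 and 3, let $X^t$ solve (1) and let $Y_l\notin\mathcal C^t$. If $k$ is the only index minimizing $g_j$, then $k\in\mathcal S\setminus\mathcal S^t$.*

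*Proof.* Every probability vector $a$ with $a_k=0$ has $g^T(e_k-a)<0$. So for small $\delta>0$,

$$w=u+\delta(e_k-a)\quad\text{satisfies}\quad\varphi(w)<\varphi(u). \tag{3}$$

If $k\notin\mathcal S$, take $a\in\Omega_{\mathcal S}$ with $Ya=Y_k$. Then $Yw=Yu$, contradicting (3).

If $k\in\mathcal S^t$, then $k\ne l$, so take $a=e_l$. The point

$$z=\frac{w+\delta e_l}{1+\delta}=\frac{u+\delta e_k}{1+\delta}\in\Omega_{\mathcal S^t} \tag{4}$$

lies between $w$ and $e_l$. Hence $\varphi(z)\le\varphi(w)<\varphi(u)$, contradicting the optimality of $u$. ∎

Transferring weight between two columns is the pairwise step of Mitchell, Dem'yanov and Malozemov [11] (see also [9]), and $z$ is an ordinary Frank–Wolfe step from $u$. The case $k\notin\mathcal S$ recasts the averaging idea of [3, Lemma 5]. The step we have not seen elsewhere is to take weight *from the exterior column itself*, although it carries none. This makes $w_l$ negative. Moving toward $e_l$ then removes the negative entry without raising the loss, and identity (4) replaces the whole of (2).

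## 3. THE GRADIENT VERTEX PURSUIT ALGORITHM

The proof of the main theorem is complete. We now draw its consequences, beginning with the algorithm of [3].

**Algorithm 6** (GVP [3])**.**

**Input:** *the matrix $Y$ and the number $s$.*
**Output:** *the set $\mathcal S^s$ and the coefficients $X^s$.*
**Procedure:** *Start from $\mathcal S^0=\emptyset$, $\mathcal C^0=\emptyset$ and $X^0=0$. For $t=0,\dots,s-1$:*

1. *Pick a column $Y_l\notin\mathcal C^t$.*
2. *Find the index $k$ minimizing $g_j$, and put $\mathcal S^{t+1}=\mathcal S^t\cup\{k\}$.*
3. *Obtain $X^{t+1}$ by solving (1) for $\mathcal S^{t+1}$.*

In [3], step 1 picks a column with nonzero residual. For the losses used there, this is the same test once $t\ge1$. At $t=0$ we allow any column.

**Theorem 7** ([3, Theorem 9])**.** *Let Assumptions 2 and 3 hold, with $\mathcal S$ indexing the $s$ distinct vertices of the convex hull of the data. If step 2 never meets a tie, then $\mathcal S^s=\mathcal S$.*

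*Proof.* The case $k\notin\mathcal S$ above was excluded without using any property of $u$. The same argument therefore applies at $u=0$ and gives $\mathcal S^1\subseteq\mathcal S$. Now suppose that $\mathcal S^t\subseteq\mathcal S$ has $t$ elements, with $1\le t<s$. A missing vertex is not a convex combination of other vertices, so step 1 can be carried out. By Theorem 5, step 2 adds a new element of $\mathcal S$. ∎

**Remark.** The separation (2) can be recovered from (4) if it is wanted. For any $k\in\mathcal S^t$ and $\delta>0$, put $w=u+\delta(e_k-e_l)$. Optimality and convexity give

$$(1+\delta)\varphi(u)\le(1+\delta)\varphi(z)\le\varphi(w)+\delta\varphi(e_l).$$

Subtracting $\varphi(u)$, dividing by $\delta$ and letting $\delta\downarrow0$ yields $g_k-g_l\ge\varphi(u)-\varphi(e_l)$. The right side is positive for the losses of [3].

The next result shows that Claim 4 is exactly the property that the theorem requires.

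**Proposition 8.** *Let $n\ge3$, and replace Assumption 3 by $f(y,p)=\rho(y-p)$, where $\rho:\mathbb{R}^n\to\mathbb{R}$ is differentiable. Then Theorem 5 holds for all nonnegative data satisfying Assumption 2 if and only if*

$$\rho(\theta v)\le\rho(v)\qquad\text{for all } v\in\mathbb{R}^n,\ \theta\in[0,1]. \tag{5}$$

*Proof.* If $z=\theta w+(1-\theta)e_l$, then $Y_l-Yz=\theta(Y_l-Yw)$. Thus (5) gives Claim 4, and the proof of Theorem 5 applies unchanged.

If (5) fails, the mean value theorem for $\tau\mapsto\rho(\tau v)$ gives a point $r=\tau v$, with $0<\tau<1$, such that $c=-\nabla\rho(r)^Tr>0$. Choose $b$ with entries so large that $Y=[\,b,\ b+r/2,\ b+r\,]$ is nonnegative. Take $\mathcal S=\{1,3\}$, $\mathcal S^t=\{1\}$ and $l=3$. Then $Y_3\notin\mathcal C^t$, and $s=2<\min\{n,m\}$ as required in [3]. Here $u=e_1$ and $g_j=-\nabla\rho(r)^TY_j$, so $g=(g_1,\ g_1+c/2,\ g_1+c)^T$. The unique minimizing index is $1$, which is already in $\mathcal S^t$. ∎

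Condition (5) is known as star quasiconvexity about the origin [12]. It admits nonconvex losses such as $\rho(v)=\sum_i\log(1+v_i^2)$, although (1) may then be harder to solve.

**Complexity of the proof.** Table 1 lists what each argument uses. The earlier proof is already short once its standard facts are granted. Our saving is that these facts are neither quoted nor reproved. In particular, the first and last inequalities of (2) each rest on a separate limit of difference quotients, whereas we use the definition of the derivative once, in (3).

**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof through (2) | Section 2 |
|---|---|---|
| Formula for $g$ by the chain rule | used | not used |
| First-order optimality condition | used | not used |
| Tangent inequality | used | not used |
| Positive loss at a nonzero residual | used | not used |
| An average is at least its least term | used | used |
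| Definition of convexity | in the tangent inequality | in Claim 4 |
| Directional derivatives at $u$ | along $e_l-u$ and $e_j-u$ | along $e_k-a$ |

## 4. NUMERICAL EXAMPLE

The exchange can be followed by hand. Take $f(y,p)=\frac12\|y-p\|_2^2$ and the columns

$$Y_1=(0,0),\quad Y_2=(4,0),\quad Y_3=(0,3),\quad Y_4=(1,1),$$

with $\mathcal S=\{1,2,3\}$, $\mathcal S^t=\{1,2\}$ and $l=4$.

Suppose that $u=e_1$ were offered as the projection. Then $\varphi(u)=1$ and $g=(0,-4,-3,-2)^T$, so the old index $k=2$ would be selected. The proof turns this selection into a better projection. With $\delta=1/3$,

$$w=e_1+\tfrac13(e_2-e_4),\quad\varphi(w)=\tfrac89,\qquad z=\tfrac34e_1+\tfrac14e_2,\quad\varphi(z)=\tfrac12 .$$

In fact $Yz=(1,0)$ is the true projection. The gradient at $z$ is $(0,0,-3,-1)^T$, which selects the missing vertex $Y_3$.

## 5. CONCLUSIONS

The main theorem on GVP follows from one descent step. If the selected index were outside $\mathcal S$, the step would lower the loss without changing the reconstruction. If the index had been found before, the step would lead to a point better than the optimal projection. Among differentiable functions of the residual, the argument covers every loss for which the theorem is true.
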